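# Lifetime of an apparent arbitrage at a phase transition in high-dimensional random geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $N$ assets and $T=2(N-1)$ independent, symmetrically distributed observations in general position, the optimization of Maximal Loss is unbounded with probability exactly $1/2$, whatever the distribution. We ask how long such an apparent arbitrage survives when the observation window is rolled forward. For identically distributed days the lifetime always lies between order $\sqrt T$ and order $T$, and every order in this range occurs. The dynamic exponent of the transition is therefore not universal: its possible values form exactly the interval $[1/2,1]$. The examples are markets with $K$ sectors and one very strongly fluctuating volatility factor, where the lifetime is of order $T/\min(K,\sqrt T)$. We determine their limiting correlation functions for $K=o(\sqrt T)$ and for $K=\infty$. The construction also gives point sets whose linear separability has the largest possible order of sensitivity to label noise.

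## 1. Introduction

Many feasibility problems with random data reduce to asking whether $T$ points lie on one side of a hyperplane through the origin. For symmetrically distributed points the probability was found by Cover [1] and Wendel [2], and it does not depend on the distribution. Prüser, Kondor and Engel [3] traced several transitions in finance and elsewhere to this fact. In particular, the Maximal Loss of a portfolio can be driven to $-\infty$ exactly when the sample displays what they call a mirage of an arbitrage. They remark that such a mirage may be gone in the next period.

Here we ask how long it lasts. A risk manager adds one observation each day and discards the oldest, so successive samples overlap almost completely. Is the persistence of a mirage as universal as its probability? We answer this at the critical point, for independent and identically distributed days. The mean duration of an episode is universal up to a factor of two. The remaining lifetime of the mirage seen on a given day is not, and it can have any order from $\sqrt T$ to $T$.

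Earlier work locates the transition [4–6] and describes its Gaussian profile [7–9] for a single sample. Optimal weights in rolling windows were studied numerically in [4], far from the critical point. We know of no earlier result on how persistence depends on the distribution.

Our examples combine two known ideas. The first is the class of Lawrence oriented matroids [10], for which Ramírez Alfonsín [11] decides separability by following a lattice path. The second is the noise sensitivity of coalescing random walks, found by Tsirelson [12] and described by Howitt and Warren [13] through sticky Brownian motions. We prove the versions of both that we need.

## 2. Dichotomies in a rolling window

Let $\mathbf r^1,\mathbf r^2,\dots$ be independent, identically distributed points in $\mathbb R^n$, $n\ge2$, one for each day. We call their distribution *admissible* if it is invariant under $\mathbf r\to-\mathbf r$ and gives probability zero to every hyperplane through the origin. The coordinates of a point may be dependent.

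Following [3], a set $I$ of days forms a *dichotomy* if some $\mathbf w$ satisfies $\mathbf w\cdot\mathbf r^t>0$ for all $t\in I$. For $m$ days this has probability

$$P_{\rm d}(m,n)=\frac1{2^{m-1}}\sum_{i=0}^{n-1}\binom{m-1}{i},\tag{1}$$

even conditionally on the points up to their signs [1,2]. We work throughout at the critical point $T=2n$, where $P_{\rm d}(T,n)=1/2$. Limits refer to $T\to\infty$, and the distribution may depend on $T$.

Consider the windows $W_k=\{k+1,\dots,k+T\}$. Put $f_k=1$ if $W_k$ forms a dichotomy and $f_k=-1$ otherwise. The correlation function and the lifetime are

$$C(k):=\mathbb E f_0f_k,\qquad L:=\min\{k\ge1:f_k=-1\}.$$

Probabilities involving $L$ are always conditional on $f_0=1$. We say that $L$ is *of order* $\tau=\tau(T)$ if

$$\lim_{A\to\infty}\liminf_{T\to\infty}\mathbb P(\tau/A\le L\le A\tau)=1.$$

Some information follows from (1) alone. If the first $T+k$ days form a dichotomy, so do $W_0,\dots,W_k$. Also, disjoint windows are independent. Hence

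$$2P_{\rm d}(T+k,n)\le \mathbb P(L>k)\le2^{-\lfloor k/T\rfloor}.\tag{2}$$

The left side tends to 1 for $k=o(\sqrt T)$.

Next, condition on the $T-1$ days common to $W_0$ and $W_1$. Let $\nu$ be the conditional probability that they form a dichotomy and that one further point destroys it. A fixed $\mathbf w$ survives a new point with probability $1/2$, so $\nu\le1/2$. By (1),

$$\mathbb E\nu=\frac\beta2,\qquad \beta:=\frac1{2^{T-2}}\binom{T-2}{n-1}\sim\sqrt{\frac2{\pi T}}.$$

Since $(1-C(1))/4=\mathbb P(f_0=1,f_1=-1)=\mathbb E\,\nu(1-\nu)$, we get

$$\beta\le1-C(1)\le2\beta.\tag{3}$$

Call a maximal run of days with $f_k=1$ an *episode*. By the ergodic theorem, the long-run mean duration of an episode is $2/(1-C(1))$.

For larger lags we use the orthogonal Hoeffding decomposition of $f_0$ [14]. Let $\omega_m$ be the total squared norm of the terms that involve $m$ days, so that $\sum_m\omega_m=1$ and $\omega_0=0$. The function $f_0$ is symmetric in the days, and only terms supported in $W_0\cap W_k$ contribute to $C(k)$. Thus

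$$C(k)=\sum_m\omega_m\binom{T-m}{k}\Big/\binom Tk,\qquad 0\le k\le T.$$

In particular $C$ is non-negative and non-increasing.

Reflecting all points leaves $f_0$ unchanged, so $\mathbb E[f_0\mid\mathbf r^1]$ is even. Its even part vanishes by the conditional form of (1), and so $\omega_1=0$. Moreover, $\sum_m m\omega_m=T(1-C(1))\le2\beta T$. The coefficient of $\omega_m$ is non-increasing and convex in $m$. With Jensen's inequality for the lower bound, this gives

$$\binom{T-\bar m}{k}\Big/\binom Tk\le C(k)\le\Big(1-\frac kT\Big)^2,\qquad \bar m:=\min(T,\lceil2\beta T\rceil).\tag{4}$$

We have proved the following.

**Theorem 1.** *For every admissible distribution and $T=2n$, the bounds (2)–(4) hold, and the mean duration of an episode lies between $1/\beta$ and $2/\beta$. If $k/\sqrt T\to\theta<\infty$, then*

$$\liminf C(k)\ge e^{-\sqrt{8/\pi}\,\theta}.\tag{5}$$

The bounds (2) leave open the whole range between $\sqrt T$ and $T$. We show next that this range cannot be narrowed.

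## 3. The lifetime of a mirage under Maximal Loss

### 3.1. The Maximal Loss

Let $R_i^t$ be the return of asset $i=1,\dots,N$ on day $t$. The optimized Maximal Loss in the window $W_k$ is

$$\mathrm{ML}_k=\inf_{\sum_iw_i=N}\ \max_{t\in W_k}\Big(-\sum_iw_iR_i^t\Big).$$

Put $n=N-1$ and $r_i^t=R_i^t-R_N^t$. After eliminating $w_N$, the loss on day $t$ is $-\mathbf w\cdot\mathbf r^t-NR_N^t$, with $\mathbf w\in\mathbb R^n$ unconstrained [3].

For a dichotomy, all these losses can be sent to $-\infty$ together. Otherwise a convex combination of the $\mathbf r^t$ vanishes, and $\mathrm{ML}_k$ is finite. Thus $f_k=1$ marks a mirage, and $L$ is its remaining lifetime.

### 3.2. A solvable market

Fix a number of sectors $K\in\{2,3,\dots,\infty\}$, which may depend on $T$. Let the excess returns be

$$r_i^t=\varepsilon_i^t\,x_t^{\,i},\qquad x_t=\exp(T^3u_t),\qquad i=1,\dots,n.\tag{6}$$

The $u_t$ are independent and uniform on $[0,1]$, so that asset $i$ has loading $i$ on a common log-volatility. The $\varepsilon_1^t,\dots,\varepsilon_K^t$ are fair signs, independent of each other, of other days and of the $u_t$. They are extended to all $i\ge1$ by $\varepsilon_{i+K}^t=\varepsilon_i^t$. Assets of one sector therefore rise and fall together. For $K=\infty$ all signs are independent.

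This distribution is admissible. It is symmetric, and for given signs and $\mathbf w\neq0$ the product $\mathbf w\cdot\mathbf r^t$ is a nonzero polynomial in $x_t$.

To a nonempty finite set $I$ of days we attach a *walker*, which carries a level $\ell$ and a sign $s$. It reads the days of $I$ in order of increasing volatility.

- The first day $t$ puts it at level 1 with sign $\varepsilon_1^t$.
- On each later day $t$ it stays if $\varepsilon_\ell^t=s$. Otherwise it climbs to level $\ell+1$ and takes the sign $\varepsilon_{\ell+1}^t$.

Let $D(I)$ be its final level. This path is the "top travel" of [11], and the next lemma is the criterion proved there, in explicit coordinates.

**Lemma 1.** *Suppose that any two volatilities in $I$ differ by a factor of at least 10. Then, for every $n\geq1$, the set $I$ forms a dichotomy in $\mathbb R^n$ if and only if $D(I)\le n$.*

*Proof.* Number the days by increasing volatility. Suppose level $\ell$ is entered on day $t_\ell$ with sign $s_\ell$.

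Let $D=D(I)\le n$. Put $y_\ell=\sqrt{x_{t_\ell-1}x_{t_\ell}}$ for $2\le\ell\le D$. Take $w_i=s_i/(y_2\cdots y_i)$ for $i\le D$ and $w_i=0$ for $i>D$. If the walker is at level $\ell$ after day $t$, then $w_\ell r_\ell^t>0$. The numbers $|w_ir_i^t|$ fall by a factor of at least $\sqrt{10}$ with each step away from $i=\ell$. Since $2/(\sqrt{10}-1)<1$, we get $\mathbf w\cdot\mathbf r^t>0$.

Now let $D>n$, and write $z_\ell=x_{t_\ell}$. For $\mathbf v\in[1/2,2]^n$ define

$$c_1=1,\qquad c_{\ell+1}=v_\ell c_\ell(z_\ell/z_{\ell+1})^\ell,\qquad F_i(\mathbf v)=s_i\sum_{\ell=1}^{n+1}c_\ell r_i^{t_\ell}.$$

Fix $i$ and put $b_\ell=c_\ell z_\ell^i$. The ratio $b_{\ell+1}/b_\ell$ is at least 5 for $\ell<i$, equals $v_i$ for $\ell=i$, and is at most $1/5$ for $\ell>i$. Also $\varepsilon_i^{t_i}=s_i=-\varepsilon_i^{t_{i+1}}$. Hence

$$|F_i-(b_i-b_{i+1})|\le(b_i+b_{i+1})/4.$$

So $F_i>0$ when $v_i=1/2$, and $F_i<0$ when $v_i=2$. By the Poincaré–Miranda theorem the $F_i$ have a common zero. There a positive combination of the points vanishes, which excludes a dichotomy. ∎

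Among any $O(T)$ given days, the hypothesis of the lemma fails with probability $O(1/T)$. We discard this event in all limits.

The level $D(I)$ depends on the volatilities only through their order. Applying the lemma to well separated volatilities in the same order shows that, without exception,

$$D(I)\le D(J)\quad\text{for } I\subset J.\tag{7}$$

After its first day the walker climbs independently with probability $1/2$ per day. Therefore

$$S(I):=2D(I)-|I|-1$$

is a sum of $|I|-1$ independent fair signs, and $f_k=-\operatorname{sign}S(W_k)$. This recovers (1) and shows why a single window reveals nothing about $K$ through its chance of a mirage.

### 3.3. Lifetimes and correlation functions

Two overlapping windows do feel $K$. A day that belongs to only one of them may displace its walker by one level. The two walkers then move independently until their levels agree modulo $K$ again. Within a window this takes of order $\min(K,\sqrt T)$ days on average. This suggests the time scale

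$$\tau:=\frac{T}{\min(K,\sqrt T)}.\tag{8}$$

The following three theorems make this picture precise. They are proved in the appendices.

**Theorem 2.** *In the market (6) with $T=2n$ and any sequence $K=K(T)\ge2$, the lifetime is of order $\tau$. Consequently, for every sequence $\sqrt T\le\tau'(T)\le T$ there are admissible distributions with lifetime of order $\tau'$.*

For the second statement take $K=\lceil2T/\tau'\rceil$. Together with (2), this shows that a lifetime of order $T^z$ is possible if and only if $1/2\le z\le1$.

With few sectors the dynamics is that of the sign of a Gaussian process.

**Theorem 3.** *In the market (6) with $T=2n$, let $K=o(\sqrt T)$ and $K\to K_*\in\{2,3,\dots,\infty\}$. Then $S(W_{\lfloor\theta\tau\rfloor})/\sqrt T$, $\theta\ge0$, converges in law, locally uniformly, to a continuous centered stationary Gaussian process $Z$. Its covariance at lag $\theta\geq0$ is*

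$$\rho(\theta)=\frac{(1-\theta/K_*)^2\,(1+\theta/K_*)}{(1-\theta/K_*)^2+2\theta}\quad\text{for }\theta\le K_*,\tag{9}$$

*and zero beyond. For $K_*=\infty$ this means $\rho(\theta)=1/(1+2\theta)$. Moreover,*

$$C(\lfloor\theta\tau\rfloor)\to\frac2\pi\arcsin\rho(\theta),\qquad \mathbb P(L>\theta\tau)\to2\,\mathbb P\Big(\max_{[0,\theta]}Z<0\Big).\tag{10}$$

With independent signs a different scaling function appears. We write $\operatorname{erfcx}(y)=e^{y^2}\operatorname{erfc}(y)$.

**Theorem 4.** *In the market (6) with $T=2n$, let $K=\infty$ and $k/\sqrt T\to\theta\in(0,\infty)$. Then*

$$C(k)\to\Psi(\theta):=\frac4\pi\int_0^1\operatorname{erfcx}\Big(\frac{2\theta\sqrt{1-y^2}}{1+y^2}\Big)\frac{dy}{1+y^2}.\tag{11}$$

The standard expansions of erfcx give

$$\Psi(\theta)=1-\sqrt{8/\pi}\,\theta+O(\theta^2)\quad(\theta\to0),\qquad \Psi(\theta)\sim\frac1{\sqrt\pi\,\theta}\quad(\theta\to\infty).$$

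The initial slope equals that of (5), so the constant in that bound cannot be improved. In this market two windows can share all but a vanishing fraction of their days and still give asymptotically independent verdicts on feasibility.

The returns (6) vary over an enormous range, but the effect survives standardization. For every admissible distribution there is a positive definite matrix $A$ such that $\sqrt n\,A\mathbf r/|A\mathbf r|$ has identity covariance [15]. This transformation preserves admissibility and every $f_k$. Hence all the lifetimes above also occur for bounded, uncorrelated excess returns of unit variance.

## 4. Related problems

### 4.1. Label noise in the perceptron

Fix $T=2n$ inputs in general position in $\mathbb R^n$. For random labels $\zeta$, let $f(\zeta)=\pm1$ record whether a perceptron can realize them. Obtain $\zeta'$ by flipping each label independently with probability $p\le1/2$. The noise stability [16] is

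$$\mathrm{Stab}(p)=\mathbb E f(\zeta)f(\zeta').$$

By its Fourier expansion it is non-negative and non-increasing in $p$.

One given flip changes $f$ with probability $2[P_{\rm d}(T-1,n)-P_{\rm d}(T,n)]=\beta$. Flipping the labels one at a time shows that $\mathrm{Stab}(p)\ge1-2\beta Tp$ for all inputs. So a noise level $p=o(T^{-1/2})$ is always harmless.

This order is sharp. Take the inputs $(\varepsilon_i^tx_t^i)_{i\le n}$ with independent fair signs and fixed $x_t$ satisfying $x_{t+1}\ge10x_t>0$. For generic $x_t$ they are in general position for every choice of signs. Appendix C shows that the average of $\mathrm{Stab}(p)$ over these inputs tends to $\Psi(\theta)$ when $p\sqrt T\to\theta\in(0,\infty)$. By monotonicity and Markov's inequality, $\mathrm{Stab}(p)\to0$ in probability over the inputs whenever $p\sqrt T\to\infty$.

### 4.2. Vanishing of the estimated variance

As shown in [3], a portfolio with zero estimated variance and no short positions exists exactly when the $N$ return series, viewed as points in $\mathbb R^T$, do not form a dichotomy. Suppose these series are independent with a common admissible distribution, $N=2T$, and the assets are replaced one at a time. Our results on $C(k)$ then apply with days and assets interchanged. The number of replacements needed to decorrelate the zero-variance event can have any order between $\sqrt N$ and $N$.

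## 5. Discussion

For independent, identically distributed days at the critical point, Cover's formula fixes the probability of a mirage. It also fixes the mean duration of an episode up to a factor of two, and it confines the dynamic exponent to $[1/2,1]$. Within that interval the exponent is free. There is no conflict between these facts: when $\tau\gg\sqrt T$, most episodes are brief, while most days with a mirage belong to rare long episodes.

The universality discussed in [3] concerns a single sample, and it does not extend to the dynamics. Even the full covariance matrix of the excess returns does not determine the exponent.

Our examples are designed to be solvable and are not realistic market models. In particular their assets are dependent, and we have not determined which exponents occur when the assets too are independent and identically distributed. We also do not know whether the bound (5) can be attained beyond first order in $\theta$.

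## Appendix A. Two walkers

Let two walkers read the sets $I$ and $J$, going through $I\cup J$ in order of volatility. A day is *shared* if both read it and *private* if only one does.

Once both have started, their *relative state* is $x=\ell-\ell'\bmod K$ if this is nonzero. Otherwise it is $+$ or $-$, according as their signs agree or differ. For $K=\infty$ no reduction is made. Each day brings fresh signs, so the transitions are as follows.

- **Shared day, state $+$.** Both climb or both stay, and the state remains $+$.
- **Shared day, state $-$.** Exactly one climbs, each with probability $1/2$.
- **Shared day, state $x\ne0$.** They climb independently. If their levels become congruent, the new state is $+$, because the climber takes the sign that has just let the other walker stay.
- **Private day.** The reader climbs with probability $1/2$. If this makes the levels congruent, the new state is $+$ or $-$ with equal probability. Here we use $K\ge2$.

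The variable $S(I)$ is the final value of a martingale. Its increment is $+1$ for a climb, $-1$ for a stay, and 0 for the first day and for unread days. On a shared day the two increments have conditional covariance

$$g:=\mathbf 1_+-\mathbf 1_-.$$

**Lemma 2.** *For $K<\infty$ and $m=|I\triangle J|$, with an absolute constant $c$,*

$$\mathbb E\,(S(I)-S(J))^4\le cK^2(K+m)^2.$$

*Proof.* Condition on the order of the days. Let $A$ count the shared days read in a state other than $+$ after both walkers have started. The squared increments of the difference of the two martingales sum to at most $4(m+1+A)$.

Put $V(+)=0$, $V(-)=K$ and $V(x)=x(K-x)$ for $1\le x<K$, so that $0\le V\le K^2$. A day counted by $A$ lowers $V$ by at least $1/2$ in conditional mean. Other shared days leave $V$ unchanged, and a private day raises it by at most $K$.

At any moment, the conditional mean of the remaining part of $A$ is therefore at most $B=2K(K+m)$. Expanding the square gives $\mathbb EA^2\le2B\,\mathbb EA\le2B^2$. Burkholder's inequality completes the proof. ∎

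**Randomized windows.** Consider finitely many windows inside $\{1,\dots,M\}$, where $M=O(T)$. Their endpoints cut this set into intervals. Replace the interval lengths by an independent multinomial vector with $M$ trials and the same means. This turns each window $W$ into a window $\tilde W$ with $\mathbb E|W\triangle\tilde W|=O(\sqrt T)$. We ignore the exponentially unlikely event that some $\tilde W$ is empty.

The volatility order is a uniform permutation. In this order, the days are therefore assigned to the new intervals *independently*. For two windows at lag $k\le T$, each day is shared with probability $(T-k)/M$. It is private to each of the two with probability $p=k/M$. The relative state is now a homogeneous Markov chain. The phase before all walkers have started has bounded mean length and is negligible.

For the two windows $W_0,W_k$ we take $M=T+k$. Then $W$ and $\tilde W$ are nested, and their sizes differ by at most $\sqrt k$ in mean. By (7) and $\mathbb ED(I)=(|I|+1)/2$,

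$$\mathbb E|D(W)-D(\tilde W)|\le\sqrt k.\tag{A1}$$

We use the martingale central limit theorem [17] in the following form. Suppose a vector martingale has uniformly bounded increments, and its total predictable covariation divided by $T$ converges in probability to a constant matrix. Then its final value divided by $\sqrt T$ converges to the centered Gaussian vector with that covariance.

## Appendix B. Proof of Theorem 3

**Covariation.** Take two of the randomized windows, at lag $k=\epsilon T$ with $0<\epsilon\le1$. In units of $T/M$, the transition probabilities of Appendix A are:

- from $+$ to the states $x=\pm1$, in total $\epsilon$;
- from $-$ to the states $x=\pm1$, in total 1;
- from $x\ne0$ to each neighbor, $(1+\epsilon)/4$. A step to $0\bmod K$ splits into $1/4$ for $+$ and $\epsilon/4$ for $-$.

Define

$$\gamma=\frac{1-\epsilon^2}{(1-\epsilon)^2+2K\epsilon}$$

and

$$\phi(+)=-\frac{1-\gamma}\epsilon,\qquad\phi(-)=1+\gamma,\qquad\phi(x)=\frac{2\gamma}{1+\epsilon}(x-1)(K-1-x).$$

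We claim that the one-step change of $\phi$ satisfies

$$\mathbb E[\Delta\phi\mid\text{state}]=\frac TM\,(g-\gamma).\tag{B1}$$

In the states $\pm$ this follows from $\phi(1)=\phi(K-1)=0$. The choice of $\gamma$ gives

$$\phi(+)+\epsilon\phi(-)=-2\gamma(K-1).$$

So the mean of $\phi$ after a step to $0\bmod K$ equals the value of the quadratic at $x=0$ and $x=K$. In the remaining states (B1) then follows from the second difference of the quadratic, which is $-4\gamma/(1+\epsilon)$.

We have $0\le\gamma\le1$ and $1-\gamma\le2K\epsilon$. Hence $\phi=O(K^2)$ and $\Delta\phi=O(K)$, uniformly in $\epsilon$. Summing (B1) over the days, and using the orthogonality of martingale increments, gives

$$\Big\|\sum_{\rm days}(g-\gamma)\Big\|_2=O(K^2+K\sqrt T)=o(T).$$

The predictable covariation of the two walkers is $\frac{T-k}M\sum g$. Divided by $T$, it equals $(1-\epsilon)\gamma+o(1)$ in probability. For $k>T$ it is zero. When $k/\tau\to\theta$ we have $K\epsilon\to\theta$, and the limit is (9). The predictable variation of each walker, divided by $T$, tends to 1.

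The central limit theorem now gives the finite-dimensional limits for the randomized windows. By Lemma 2,

$$\mathbb E(S(W)-S(\tilde W))^2=O(K\sqrt T)=o(T),$$

so the same limits hold for the original windows.

**Tightness.** If $k$ and $k'$ are multiples of $K$, Lemma 2 gives

$$T^{-2}\,\mathbb E(S(W_k)-S(W_{k'}))^4\le c'\Big(\frac{k-k'}\tau\Big)^2.$$

By Kolmogorov's criterion, the process interpolated linearly between these lags is tight.

For $jK\le k\le(j+1)K$, let $I$ and $J$ be the intersection and the union of $W_{jK}$ and $W_{(j+1)K}$. Then $I\subset W_k\subset J$, and (7) implies

$$|S(W_k)-S(I)|\le|S(J)-S(I)|+3K.$$

By Lemma 2 the right side has fourth moment $O(K^4)$. A bounded range of $\theta$ contains $O(T/K^2)$ such blocks. The largest interpolation error therefore has fourth moment $O(K^2T)=o(T^2)$. This proves the functional convergence.

The first limit in (10) is the arcsine formula for two Gaussian signs. The second follows because the maximum of a continuous Gaussian process with positive variance on a compact interval has no atoms [18]. ∎

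## Appendix C. Proof of Theorem 4

Use the randomized windows with $M=T+k$, so that $p\sqrt T\to\theta$. With probability $1-2p\to1$ the first day is shared, and we may start the chain in state $+$ at level 1. Continue it indefinitely. After $j$ further days put

$$U_j=\frac{2\ell_j-2-(1-p)j}{\sqrt T},\qquad U_j'=\frac{2\ell_j'-2-(1-p)j}{\sqrt T},\qquad X_j=\ell_j-\ell_j'.$$

By (A1), the pair $(U_{M-1},U'_{M-1})$ differs from $(S(W_0),S(W_k))/\sqrt T$ by $o(1)$ in probability. We use only the following properties, which are read off from Appendix A.

1. Each of $U,U'$ is a random walk with independent, identically distributed, centered increments of size $O(T^{-1/2})$ and variance $(1+o(1))/T$. Their increments have conditional covariance $(g+O(p))/T$.
2. $X=\sqrt T(U-U')/2$ is a martingale with steps in $\{0,\pm1\}$. If $X\ne0$, each step $\pm1$ has probability $1/4$.
3. The state $+$ is left for $|X|=1$ with probability $p$, and is otherwise kept.
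4. The state $-$ is entered only from $|X|=1$, with probability at most $p$. It is kept with probability $p$.

**Discounted averages.** Fix $\lambda>0$ and let $P$ be the transition operator. For a bounded function $F$ of $U,U'$ and the relative state, write $F_j$ for its value after $j$ steps and put

$$\langle F\rangle=\frac1T\sum_{j\ge0}e^{-\lambda j/T}\,\mathbb EF_j.$$

Telescoping gives

$$F_0=\big\langle T(F-e^{-\lambda/T}PF)\big\rangle.\tag{C1}$$

By property 2, $(|X|-1)_+$ is a submartingale with drift $1/4$ at $|X|=1$, and $\mathbb E|X_m|\le\sqrt m$. The mean number of visits to $|X|=1$ before step $m$ is thus at most $4\sqrt m$. Hence $\langle\mathbf 1_{|X|=1}\rangle=O(T^{-1/2})$, and property 4 yields

$$\langle\mathbf 1_-\rangle\le\frac p{1-p}\langle\mathbf 1_{|X|=1}\rangle=O(1/T).\tag{C2}$$

**Two test functions.** For real $q$ put $\mu=\sqrt{\lambda+q^2/4}$, and take

$$F=\exp\big(\mathrm iq(U+U')/2-\mu|U-U'|\big).$$

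If $X\ne0$, one step cannot reverse the sign of $X$. Taylor expansion then gives

$$PF/F=1+(\mu^2-q^2/4)/T+o(1/T)=1+\lambda/T+o(1/T).$$

In state $+$, properties 1 and 3 give

$$PF/F=1-(q^2/2+2\theta\mu)/T+o(1/T).$$

In state $-$ we have $PF/F=1+O(T^{-1/2})$, which contributes $o(1)$ to (C1) by (C2). All errors are uniform in the state. Therefore

$$\langle e^{\mathrm iqU}\mathbf 1_+\rangle\to G(q):=\frac1{\lambda+q^2/2+2\theta\sqrt{\lambda+q^2/4}}.$$

Next take $F=e^{\mathrm iaU+\mathrm ibU'}$. By property 1,

$$T(F-e^{-\lambda/T}PF)=F\,[\lambda+(a^2+b^2)/2+ab\,g+o(1)].$$

So (C1) and (C2) give

$$\langle e^{\mathrm iaU+\mathrm ibU'}\rangle\to\frac{1-ab\,G(a+b)}{\lambda+(a^2+b^2)/2}.\tag{C3}$$

**Inversion.** By Donsker's theorem, the processes $(U_{\lfloor tT\rfloor},U'_{\lfloor tT\rfloor})$ are tight. Each component of a subsequential limit $(B,B')$ is a standard Brownian motion. Put

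$$H_t(x,x')=\mathbb P(B_t\le x,B_t'\le x')-\mathbb P(B_t\le x)\,\mathbb P(B'_t\le x').$$

Along the subsequence, $C(k)\to4H_1(0,0)$.

The Cauchy–Schwarz inequality gives $\iint|H_t|=O(t)$. Hence $\bar H=\int_0^\infty e^{-\lambda t}H_t\,dt$ is integrable, and it is continuous. Hoeffding's covariance identity reads

$$\mathbb Ee^{\mathrm iaB_t+\mathrm ibB_t'}-e^{-(a^2+b^2)t/2}=-ab\iint e^{\mathrm iax+\mathrm ibx'}H_t(x,x')\,dx\,dx'.$$

Comparing with (C3), the Fourier transform of $\bar H$ is $G(a+b)/[\lambda+(a^2+b^2)/2]$, which is integrable.

We invert it at the origin, integrating first over $(a-b)/2$ at fixed $q=a+b$. The substitution $q=2\sqrt\lambda\,y/\sqrt{1-y^2}$ then gives

$$4\bar H(0,0)=\frac1\pi\int_{\mathbb R}\frac{G(q)\,dq}{\sqrt{\lambda+q^2/4}}=\frac4\pi\int_0^1\frac{dy}{\lambda(1+y^2)+2\theta\sqrt{\lambda(1-y^2)}}.$$

The Laplace transform of $t\mapsto\operatorname{erfcx}(c\sqrt t)$ is $1/(\lambda+c\sqrt\lambda)$. The last expression is thus the Laplace transform of $\Psi(\theta\sqrt t)$. Since $H_t(0,0)$ is continuous for $t>0$, uniqueness of the transform gives $4H_1(0,0)=\Psi(\theta)$ for every subsequential limit. ∎

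**Label noise.** In Section 4.1 both walkers read all $T$ days. The second reads each day with all signs reversed with probability $p$. On a reversed day:

- in state $+$, exactly one walker climbs;
- the state $-$ is kept;
- for $X\ne0$ the walkers climb independently, and a meeting produces the state $-$.

Properties 1–4 therefore hold with $U_j=(2\ell_j-2-j)/\sqrt T$, and the same proof gives the limit $\Psi(\theta)$.

## Appendix D. Proof of Theorem 2

We first show that

$$k/\tau\to\infty\quad\text{implies}\quad C(k)\to0.\tag{D1}$$

Since $C(k)=0$ for $k\ge T$, assume $k<T$. As $C$ is non-negative and non-increasing, we may replace $k$ by $\lfloor\sqrt{k\tau}\rfloor$, and so assume $k=o(T)$. By (A1) we may then use the randomized windows with $M=T+k$.

Let $d$ be the distance of $\ell-\ell'$ from $K\mathbb Z$, with $d=|\ell-\ell'|$ for $K=\infty$. Put

$$h=\tfrac12\min(K,\sqrt T)\ge1,\qquad V=h^2-(h-d)_+^2.$$

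The drift of $V$ is $p(2h-1)\ge ph$ in state $+$, and it is non-negative in state $-$. In the other states the second difference of $V$ is at least $-2$, so the drift is at least $-1/2$.

Let $A_+$ be the number of steps taken from state $+$. Summing the drifts gives $ph\,\mathbb EA_+\le h^2+M/2\le M$. Hence

$$\frac{\mathbb EA_+}M\le\frac1{ph}\le\frac{4\tau}k\to0.$$

Apart from the starting phase, the state $-$ occurs only directly after a private day. Its mean number of occurrences is therefore $O(k)=o(T)$. So the predictable covariation is $o(T)$ in probability, and the two walkers have independent Gaussian limits. This proves (D1).

The argument applies along subsequences as well. It follows that $\limsup_TC(\lceil A\tau\rceil)\to0$ as $A\to\infty$. For $k=\lceil A\tau\rceil$ and any integer $m\geq1$,

$$\mathbb P(L>mk)\le2\,\mathbb E\Big(\frac1m\sum_{j=1}^mf_{jk}\Big)^2\le\frac2m+2C(k).$$

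Taking $A$ and $m$ large shows that $L/\tau$ is bounded in probability.

It remains to show that $\mathbb P(L\le\delta\tau)\to0$ whenever $\delta=\delta(T)\to0$. Every subsequence has a further subsequence of one of two kinds.

- The ratio $K/\sqrt T$ is bounded away from zero. Then $\tau=O(\sqrt T)$, and the claim follows from (2).
- $K=o(\sqrt T)$, and $K$ converges in $\{2,3,\dots,\infty\}$. Then the claim follows from (10) and the continuity of $Z$.

Hence $L$ is of order $\tau$. ∎
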